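\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\MC}{\mathcal{MC}}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ph}{\varphi}
\newcommand{\bph}{\boldsymbol{\varphi}}

\DeclareMathOperator\diag{diag}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\sgn{sgn}

\begin{document}

\title{Trigonometric approximation of the Max-Cut polytope has no spurious peaks: a classification of benign element-wise formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Max-Cut problem amounts to maximizing a linear functional over the \textit{trigonometric approximation}, the image of the set of correlation matrices under the element-wise map \(\frac{2}{\pi}\arcsin\). We show that this non-convex problem has connected superlevel sets, and that its only local maximizer is the optimal cut whenever no two cuts have the same value. Both statements survive any rank constraint \(r \geqslant 2\). We then determine all increasing homeomorphisms of \([-1,1]\) which give connected superlevel sets when used in place of the arcsine. Apart from the identity, they are the solutions of an explicit family of differential equations, and each gives an exact, star-like formulation of Max-Cut. Every other choice creates strict local maximizers which are not global. In rank two the arcsine is the only choice.
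\end{abstract}

Keywords: Max-Cut polytope, Trigonometric Approximation, local maxima, two-piece property

MSC 2020: 90C26, 90C27, 90C22, 15B48

\section{Introduction}

Let \(A\) be a real symmetric matrix of size \(n\). The problem
\begin{equation}
	\max_{s \in \{-1,1\}^n} s^T A s = \max_{s \in \{-1,1\}^n} \langle A, s s^T \rangle
	\label{eqn:problem}
\end{equation}
contains Max-Cut and is therefore NP-hard. We call the matrices \(ss^T\) \textit{cuts}. Their convex hull is the \textit{Max-Cut polytope} \(\MC\). It lies in the set
\[
	\SR = \{ X \succeq 0 ~|~ \diag X = 1 \}
\]
of Gram matrices of \(n\) unit vectors. We write \(\SR^r = \{X \in \SR ~|~ \rk X \leqslant r\}\).

Call \textit{profile} an increasing homeomorphism \(\ph\) of \([-1,1]\), and denote its element-wise action on matrices by \(\bph\). Each profile gives a continuous version of (\ref{eqn:problem}),
\begin{equation}
	\max_{X \in \SR} F_A(X), \qquad F_A(X) = \langle A, \bph(X) \rangle,
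	\label{eqn:continuous}
\end{equation}
that is, a linear problem over \(\bph(\SR)\). The identity gives the semidefinite relaxation, which is convex but overestimates the optimum. The profile \(f(x) = \frac{2}{\pi} \arcsin x\) gives the \textit{trigonometric approximation} \(\TA = \mathbf{f}(\SR)\). In that case (\ref{eqn:problem}) and (\ref{eqn:continuous}) have the same value \cite{GW, Nesterov}, but convexity is lost.

Hirschfeld \cite{Hirschfeld} investigated the geometry of \(\TA\), and Ageron \cite{Ageron} proved his conjecture that this set is star-like. Star-likeness does not tell whether a point which cannot be improved locally is optimal. That is the question studied here, for all profiles at once.

Earlier answers concern rank-constrained problems. For the identity, the rank must be of order \(\sqrt{n}\) to exclude non-optimal second-order critical points for almost all \(A\) \cite{BVB, WW}. In rank two, Steinerberger \cite[Section 2.5]{Steinerberger1} asked which coupling functions lead to good energy landscapes, and he studied \(f\) in \cite{Steinerberger2}. The closest result to ours is due to Erementchouk, Shukla and Mazumder \cite[Section 3]{ESM}. For \(f\) in rank two, they showed that all roundings of a critical point have the same value and that non-optimal cuts are not local maximizers. Their argument uses that the objective is piecewise affine in the angles, which fails in higher rank and for other profiles.

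In this work, we prove that (\ref{eqn:continuous}) never has a non-global strict local maximizer if and only if \(\ph\) is the identity or solves
\begin{equation}
	(1 - x^2)^2 \ph''(x) = \ph'(x) \sum_{m = 3, 5, 7, \dots} w_m (x - x^m)
	\label{eqn:ode}
\end{equation}
for a summable sequence \(w_m \geqslant 0\) with \(w_3 \geqslant 1\). No smoothness is assumed. The result is an analogue, for local maxima, of Schoenberg's description of the element-wise maps which preserve positivity \cite{Schoenberg}. The arcsine is the extreme case \(w_3 = 1\), \(w_5 = w_7 = \dots = 0\).

For example, consider the profiles with \(\ph'\) proportional to \((1 - x^2)^{-\gamma}\), where \(\gamma < 1\). They pass through the semidefinite relaxation at \(\gamma = 0\) and through \(\TA\) at \(\gamma = \frac12\). Non-global strict local maximizers are absent exactly when \(\gamma = 0\) or \(\gamma \geqslant \frac12\).

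\section{Benign profiles}

In this section, we state the classification and reduce it to two lemmas.

A matrix \(A\) is \textit{tie-free} if \(\langle A, . \rangle\) takes distinct values on distinct cuts. This excludes only finitely many hyperplanes. We say that a profile \(\ph\) is
\begin{itemize}
	\item \textit{benign} if \(\{X \in \SR ~|~ F_A(X) \geqslant c\}\) is connected for all \(n\), \(A\) and \(c\), where the empty set counts as connected;
	\item \textit{exact} if \(\bph(\SR) \subset \MC\) for all \(n\), so that (\ref{eqn:problem}) and (\ref{eqn:continuous}) always have the same value;
	\item \textit{admissible} if it is \(C^2\) on \((-1,1)\) and solves (\ref{eqn:ode}) there, with \(w_m \geqslant 0\), \(w_3 \geqslant 1\) and \(\sum w_m < \infty\).
\end{itemize}

\begin{lemma}
\label{lemma:sufficient}
If \(\ph\) is admissible and \(A\) is tie-free, the optimal cut is the only local maximizer of \(F_A\) on \(\SR\).
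\end{lemma}

\begin{lemma}
\label{lemma:necessary}
A benign profile other than the identity is admissible.
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}
\label{thm:main}
For a profile \(\ph\) other than the identity, the following are equivalent.
\begin{enumerate}
	\item[(a)] \(\ph\) is benign.
	\item[(b)] For all \(n\) and \(A\), every strict local maximizer of \(F_A\) on \(\SR\) is global.
	\item[(c)] For all \(n\) and all tie-free \(A\), every local maximizer of \(F_A\) on \(\SR\) is global.
	\item[(d)] \(\ph\) is admissible.
\end{enumerate}
If they hold, \(\ph\) is exact. If they fail, then for some \(n\) the matrices \(A\) for which \(F_A\) has a non-global strict local maximizer contain a set of positive measure.
\end{theorem}

Rank constraints single out the trigonometric approximation.

\begin{theorem}
\label{thm:rank}
Let \(\ph = f\) and \(r \geqslant 2\). All superlevel sets of \(F_A\) on \(\SR^r\) are connected, and for tie-free \(A\) the optimal cut is the only local maximizer. Conversely, \(f\) is the only profile for which the superlevel sets of \(F_A\) on \(\SR^2\) are connected for all \(n\) and \(A\).
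\end{theorem}

These theorems do not give a polynomial algorithm. If \(A\) has integer entries, adding \(\sum_{j \geqslant 2} 2^{-j} s_1 s_j\) to the objective removes all ties and selects one of the optimal cuts. Hence, for an admissible profile, even finding a local maximizer of (\ref{eqn:continuous}) is NP-hard.

A compact set has Banchoff's \textit{two-piece property} \cite{Banchoff} if its intersection with every closed half-space is connected. Thus \(\ph\) is benign when all the sets \(\bph(\SR)\) have this property. We need two standard facts, which go back to Kuiper's work on tight sets (see \cite{CecilRyan}).

\begin{lemma}
\label{lemma:twopiece}
Let \(T\) be a compact subset of a Euclidean space.
\begin{enumerate}
	\item[(i)] If \(T\) lacks the two-piece property, there is a set of linear functionals of positive measure each of which has a non-global strict local maximizer on \(T\).
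	\item[(ii)] If \(T\) has the two-piece property, so do its linear images, and so does the set of maximizers on \(T\) of any linear functional.
\end{enumerate}
\end{lemma}

\begin{proof}[\textsc{Proof.}]
A linear functional \(\ell\) has a disconnected superlevel set on \(T\) if and only if there are an open set \(U\) and points \(p \in T \cap U\), \(q \in T \setminus \overline{U}\) such that
\begin{equation}
	\ell < \min(\ell(p), \ell(q)) \quad \text{on } T \cap \partial U.
	\label{eqn:barrier}
\end{equation}
This condition is open in \(\ell\). Support functions are differentiable almost everywhere, so almost every \(\ell\) has a unique maximizer on each of the sets \(T \cap \overline{U}\), \(T \setminus U\) and \(T\). Under (\ref{eqn:barrier}), the first two maximizers are distinct strict local maximizers on \(T\), and only one is global. This proves (i).

The claim on linear images is clear. Let \(T'\) be the set of maximizers of \(\ell_0\) on \(T\). If (\ref{eqn:barrier}) holds for \(T'\) and \(\ell\), then by compactness it holds for \(T\) and \(\ell + K \ell_0\) when \(K\) is large. This proves (ii).
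\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:main}.}]
A strict local maximizer is an isolated point of a superlevel set, so (a) implies (b). By Lemma \ref{lemma:twopiece}(i), each of (b) and (c) implies (a), and the last assertion holds. Lemma \ref{lemma:necessary} shows that (a) implies (d), and Lemma \ref{lemma:sufficient} that (d) implies (c). Under (d), problems (\ref{eqn:problem}) and (\ref{eqn:continuous}) have the same value for tie-free \(A\), hence for all \(A\) by continuity. Therefore \(\ph\) is exact.
\end{proof}

\section{Proof of the sufficient condition}

In this section, we prove Lemma \ref{lemma:sufficient} and the first part of Theorem \ref{thm:rank}.

Let \(\ph\) be admissible. By (\ref{eqn:ode}), \(\ph'\) is positive and even. Since \(\ph(\pm 1) = \pm 1\), the profile is odd. Put \(b_3 = w_3 - 1\) and \(b_m = w_m\) for \(m \geqslant 5\). All the \(b_m\) vanish if and only if \(\ph = f\).

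If \(S, S'\) are cuts and \(t \in [0,1]\), the matrix \((1-t)S + tS'\) lies in \(\SR^2\) and has entries \(\pm 1\) and \(\pm(1 - 2t)\). Hence
\[
	\bph((1-t)S + tS') = (1-t')S + t'S', \qquad 1 - 2t' = \ph(1 - 2t).
\]
It follows, as in \cite{ESM}, that a cut which is a local maximizer on \(\SR^r\) or on \(\SR\) is an optimal cut. It remains to show that a local maximizer which is not a cut forces a tie.

\subsection{The arcsine}

The tool is a mean value property, akin to the unbiasedness of the arcsine of a Gaussian sample correlation \cite{DanielsKendall}.

\begin{lemma}
\label{lemma:mean}
Let \(\ph = f\), and let the Gram matrix \(X\) of unit vectors \(v_1, \dots, v_n \in \R^r\) be a local maximizer of \(F_A\) on \(\SR^r\). If \(g\) is a unit vector orthogonal to no \(v_i\) and \(s_i = \sgn(g \cdot v_i)\), then \(s^T A s = F_A(X)\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
If \(z\) is a nonzero random vector with a rotation-invariant law, then \cite{GW}
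\begin{equation}
	f(v_i \cdot v_j) = \E \sgn(z \cdot v_i) \sgn(z \cdot v_j).
	\label{eqn:signs}
\end{equation}
For a unit vector \(g\) and \(t > -1\), let \(X_{g,t} \in \SR^r\) be the Gram matrix of the vectors \((I + t g g^T) v_i\) after normalization. If \(g\) and \(z\) are independent and uniform on the sphere, the law of \((I + t g g^T) z\) is rotation-invariant. Two applications of (\ref{eqn:signs}) give
\[
	\E_g F_A(X_{g,t}) = F_A(X).
\]
For small \(|t|\) we have \(F_A(X_{g,t}) \leqslant F_A(X)\) for every \(g\). By continuity, equality holds for every \(g\).

Now fix \(g\). Each entry of \(X_{g,t}\) is analytic in \(t\), and is either constant or confined to \((-1,1)\). Thus \(t \mapsto F_A(X_{g,t})\) is analytic on \((-1, \infty)\), hence constant. It tends to \(s^T A s\) as \(t \to \infty\).
\end{proof}

If \(X\) is not a cut, two of the \(v_i\) are not parallel, and Lemma \ref{lemma:mean} produces two distinct cuts of equal value. Together with Lemma \ref{lemma:twopiece}(i), this proves the first part of Theorem \ref{thm:rank}. Taking \(r \geqslant n\) gives Lemma \ref{lemma:sufficient} for \(f\).

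\subsection{The other admissible profiles}

Here the mean value property is replaced by a degenerate elliptic equation, and we argue in the spirit of Bony's maximum principle \cite{Bony}. Operators of the same shape describe correlations in deep random networks \cite{LNR}. We write \(Y^{\circ m}\) for the element-wise power, which maps \(\SR\) to itself by the Schur product theorem.

\begin{lemma}
\label{lemma:elliptic}
Let \(\ph \neq f\) be admissible. If \(F_B\) has a local maximizer on \(\SR\) whose off-diagonal entries all lie in \((-1,1)\), then \(B\) is diagonal.
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Let \(G\) be a random symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, of variance \(2\) on the diagonal and \(1\) elsewhere. For \(Y \in \SR\) put \(H = Y^{1/2} G Y^{1/2}\), so that \(\E H_{ij} H_{kl} = Y_{ik} Y_{jl} + Y_{il} Y_{jk}\), and
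\[
	Y_{ij}(t) = \frac{Y_{ij} + t H_{ij}}{\sqrt{(1 + t H_{ii})(1 + t H_{jj})}}.
\]
For each \(G\) and small \(|t|\), the matrix \(Y(t)\) lies in \(\SR\) and has the same rank as \(Y\). For a \(C^2\) function \(\Psi\) of the off-diagonal entries, define
\[
	L\Psi(Y) = \E \left. \frac{d^2}{dt^2} \Psi(Y(t)) \right|_{t=0} + \sum_m b_m \, D\Psi(Y)[Y^{\circ m} - Y].
\]
This is a second-order differential operator with continuous coefficients. At a local maximizer of \(\Psi\) on \(\SR\) each term is nonpositive, so \(L\Psi \leqslant 0\) there.

With \(x = Y_{ij}\), expansion of the square root gives
\begin{align*}
	\E\, Y_{ij}'(0)^2 &= \E \left( H_{ij} - \tfrac{x}{2}(H_{ii} + H_{jj}) \right)^2 = (1 - x^2)^2, \\
	\E\, Y_{ij}''(0) &= \E \left( -H_{ij}(H_{ii} + H_{jj}) + \tfrac{3x}{4}(H_{ii}^2 + H_{jj}^2) + \tfrac{x}{2} H_{ii} H_{jj} \right) = x^3 - x.
\end{align*}
Equation (\ref{eqn:ode}) therefore says that \(L F_B = 0\) wherever the off-diagonal entries lie in \((-1,1)\).

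Take a relatively open neighborhood of the given maximizer on which \(L F_B = 0\) and on which this maximizer is global. Among the maximizers of \(F_B\) in this neighborhood, choose one, \(Z\), of largest rank \(\rho\). We claim that \(Z\) is nonsingular.

Suppose not, and let \(\psi(Y)\) be the sum of the principal minors of \(Y\) of size \(\rho + 1\). Let \(Z_K\) maximize
\[
	K F_B(Y) + \psi(Y) - \|Y - Z\|^4
\]
over a small compact neighborhood of \(Z\) in \(\SR\), where \(\|.\|\) is the Frobenius norm. Comparison with \(Z\) gives \(\|Z_K - Z\|^4 \leqslant \psi(Z_K)\). As \(K \to \infty\), every limit point of \(Z_K\) maximizes \(F_B\) on this neighborhood, so \(\psi\) vanishes at it. Hence \(Z_K \to Z\). For large \(K\) we obtain \(L(\psi - \|. - Z\|^4)(Z_K) \leqslant 0\), and in the limit \(L\psi(Z) \leqslant 0\).

The first term of \(L\psi(Z)\) is zero, because \(Z(t)\) has rank \(\rho\). If \(\Pi\) is the orthogonal projector onto \(\ker Z\) and \(d > 0\) is the product of the nonzero eigenvalues of \(Z\), we are left with
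\[
	d \sum_m b_m \tr(\Pi Z^{\circ m}) \leqslant 0.
\]
Fix \(m\) with \(b_m > 0\). All terms are nonnegative, so the range of \(Z^{\circ m}\) is contained in that of \(Z\). The former is spanned by the element-wise products of \(m\) vectors from the latter. Thus the range of \(Z\) is stable under element-wise \(m\)-th powers. The iterated powers of the \(i\)-th column of \(Z\) converge to the \(i\)-th basis vector. So \(Z\) is nonsingular, a contradiction.

It follows that \(Z\) is in the relative interior of \(\SR\). Hence \(B_{ij} \ph'(Z_{ij}) = 0\) for \(i \neq j\), and \(B\) is diagonal.
\end{proof}

Let \(X\) be a local maximizer of \(F_A\) which is not a cut. Grouping parallel vectors, write \(X = P Y P^T\), where each row of \(P\) has a single nonzero entry, equal to \(\pm 1\), and \(Y \in \SR\) has size \(p \geqslant 2\) and off-diagonal entries in \((-1,1)\). As \(\ph\) is odd, \(Y\) is a local maximizer of \(F_B\) with \(B = P^T A P\). By Lemma \ref{lemma:elliptic}, the \(2^{p-1}\) cuts \(P s s^T P^T\) have the same value. This completes the proof of Lemma \ref{lemma:sufficient}.

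\section{Proof of the necessary condition}

In this section, we prove Lemma \ref{lemma:necessary}. We first show that a nonlinear benign profile is exact. We then derive the differential equation from a cube of large dimension.

\subsection{Exactness}

\begin{lemma}
\label{lemma:exact}
A benign profile is odd, and is either exact or the identity.
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Call a set of Gram matrices \textit{constructible} if it is obtained from some \(\SR\) by passing finitely many times to the set of maximizers of a function \(F_A\), and then forgetting some auxiliary vectors. We view it as a condition on a family of unit vectors.

Maximizing a further \(F_A\) preserves constructibility. So does imposing several constructible conditions on subfamilies of one family, provided that they can hold simultaneously. Indeed, give each condition its own auxiliary vectors and perform all the maximizations in turn. By consistency, each of them reaches the same value as it does for its own condition alone.

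By Lemma \ref{lemma:twopiece}(ii), the superlevel sets of every \(F_A\) on a constructible set are connected. In particular the set itself is connected. Applying this to \(\pm A\) gives the following rule.
\begin{quote}
(\(*\)) If a constructible set is an arc and \(F_A\) has the same value at both ends, then \(F_A\) is constant on it.
\end{quote}

For \(n = 3\), the condition \(X_{12} = -1\) is constructible and defines an arc with parameter \(x = X_{13} = -X_{23}\). By (\(*\)), \(\ph(x) + \ph(-x) = 0\).

Assume now that \(\ph\) is not exact. Call \(\theta \in (0, \pi)\) \textit{pinned} if the condition that two vectors make the angle \(\theta\) is constructible. On a nonempty open set of matrices \(A\), no cut maximizes \(F_A\). For almost all of them the maximizer is unique, so some angle \(\theta\) is pinned. Using an antipodal vector, \(\pi - \theta\) is pinned as well, and we may assume \(\theta \leqslant \pi/2\).

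We claim that \(\theta/2\) is pinned. Let \(v_1, v_2\) make the angle \(\theta\), and maximize \(\ph(u \cdot v_1) + \ph(u \cdot v_2)\). Since \(\ph\) is increasing, every maximizing \(u\) lies on the short arc from \(v_1\) to \(v_2\). By connectedness, the maximizers form a closed subarc \(J\), symmetric about the midpoint. It suffices to show that \(J\) is a point.

Suppose that \(J\) has length \(\alpha \in (0, \pi/2]\). Take \(a, b, u \in J\), maximize \(\ph(a \cdot v_1) + \ph(b \cdot v_2)\), and forget \(v_1, v_2\). This shows that \(\alpha\) is pinned, and that the condition ``\(a, b\) make the angle \(\alpha\) and \(u\) lies on the arc between them'' is constructible. Add a vector \(c\) at angle \(\alpha\) from both \(a\) and \(b\). The Gram matrices of \((a,b,c,u)\) form an arc.
\begin{itemize}
	\item If \(\alpha < \pi/2\), then \(u \cdot c\) equals \(\cos \alpha\) at both ends and is larger in between. This contradicts (\(*\)).
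	\item If \(\alpha = \pi/2\), add \(u'\) on the arc from \(a\) to \(c\) and minimize \(\ph(u \cdot u')\). We have \(u \cdot u' = xy\) with \(x = u \cdot a\) and \(y = u' \cdot a\), so the minimizers form the arc \(\{(x,y) \in [0,1]^2 ~|~ xy = 0\}\). On it, \(\ph(x) + \ph(y)\) equals \(1\) at both ends and \(0\) at the corner. This again contradicts (\(*\)).
\end{itemize}
The claim follows, and all the angles \(\theta/2^j\) are pinned.

The sum of two pinned angles is pinned if it is less than \(\pi\): chain three vectors and minimize the product of the outer two. Hence pinned angles are dense in \((0,\pi)\). Let \(\alpha < \pi/2\) and \(\kappa\) be pinned. Take \(v_+, v_-\) at angle \(\alpha\) from \(v\) and at angle \(2\alpha\) from each other, and take \(u\) at angle \(\kappa\) from \(v\). These Gram matrices form the arc
\[
	u \cdot v_\pm = \cos \alpha \cos \kappa \pm z, \qquad |z| \leqslant \sin \alpha \sin \kappa.
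\]
Applying (\(*\)) to \(\ph(u \cdot v_+) + \ph(u \cdot v_-)\) gives
\[
	\ph(\cos(\kappa - \alpha)) + \ph(\cos(\kappa + \alpha)) = 2 \ph(\cos \alpha \cos \kappa).
\]
By density, \(\ph(x) + \ph(y) = 2\ph(\frac{x+y}{2})\) for all \(x, y \in [-1,1]\). So \(\ph\) is the identity.
\end{proof}

\subsection{A random deformation of the cube}

For the rest of this section, \(\ph\) is benign, odd and exact. Schoenberg's theorem \cite{Schoenberg} states that a continuous function on \([-1,1]\) whose element-wise action maps \(\SR\) to positive semidefinite matrices for all \(n\) is a power series with nonnegative coefficients. Since \(\MC \subset \SR\), it applies to \(\ph\). Thus \(\ph\) is analytic on \((-1,1)\), and \(\ph' > 0\) on \((0,1)\).

Moreover, every strict local maximizer of a function \(F_A\) is a cut. Indeed, it is the unique global maximizer because \(\ph\) is benign, and some cut is a global maximizer because \(\ph\) is exact.

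Let \(k \geqslant 3\) and \(Q = \{\pm k^{-1/2}\}^k\). Let \(V\) be either \(Q\) or \(Q \cup \{\pm e_1, \dots, \pm e_k\}\). Choosing one vector in each antipodal pair gives a configuration of \(n = |V|/2\) unit vectors in \(\R^k \subset \R^n\), whose Gram matrix is not a cut.

A \textit{field} is an odd map \(\xi : V \to \R^n\) with \(\xi(v) \perp v\) for all \(v\). It is \textit{trivial} if it is the restriction of a skew-symmetric linear map of \(\R^n\). Move each \(v\) to \((v + t\xi(v))/|v + t\xi(v)|\). The product \(x = u \cdot v\) becomes \(x + t\delta + t^2\beta + O(t^3)\), where
\[
	\delta = \xi(u) \cdot v + u \cdot \xi(v), \qquad
	\beta = \xi(u) \cdot \xi(v) - \frac{x}{2} \left( |\xi(u)|^2 + |\xi(v)|^2 \right).
\]
By an \textit{orbit} we mean an orbit of pairs \((u,v) \in V^2\) with \(0 < u \cdot v < 1\) under the signed permutations of the \(k\) coordinates. The next lemma is a duality argument of the kind used for prestress stability in rigidity theory \cite{ConnellyWhiteley}.

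\begin{lemma}
\label{lemma:field}
There is a Gaussian random field \(\xi\), almost surely nontrivial, such that for every orbit
\begin{equation}
	\ph'(x) \, \E \beta + \tfrac12 \ph''(x) \, \E \delta^2 = 0.
	\label{eqn:balance}
\end{equation}
The expectation is over \(\xi\) and an independent uniform pair \((u,v)\) of the orbit.
\end{lemma}

\begin{proof}[\textsc{Proof.}]
For an orbit \(o\), let \(\Phi_o\) be the mean of \(\ph(u \cdot v)\) over \(o\), viewed as a function of the moving configuration. It has the form \(F_A\), since \(\ph\) is odd. At \(V\), its gradient with respect to \(v\) is a vector of \(\R^k\) fixed by the stabilizer of \(v\), hence parallel to \(v\). So \(V\) is a critical point of \(\Phi_o\) on the product of spheres. The second-order term \(h_o(\xi)\) is the mean over \(o\) of \(\ph'(x)\beta + \frac12 \ph''(x)\delta^2\).

Let \(\mathcal{N}\) be a complement of the trivial fields in the space of fields. By continuity of the matrix square root, every matrix of \(\SR\) near the Gram matrix of \(V\) comes from a configuration near \(V\). By the submersion theorem, this configuration is a rotation of the one obtained by moving \(V\) along a small \(\xi \in \mathcal{N}\) with \(t = 1\). If a linear combination of the \(h_o\) were negative definite on \(\mathcal{N}\), the Gram matrix of \(V\) would therefore be a strict local maximizer of the same combination of the \(\Phi_o\). This is impossible, since it is not a cut.

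Thus the span of the \(h_o\) misses the open cone of negative definite forms on \(\mathcal{N}\). By separation, some nonzero positive semidefinite matrix on \(\mathcal{N}\) is orthogonal to all the \(h_o\). Take \(\xi \in \mathcal{N}\) centered Gaussian with this covariance.
\end{proof}

On \(Q\), use the Fourier--Walsh expansion to write \(\xi(v) = Mv + \eta(v)\), where \(M\) is an \(n \times k\) matrix and \(\eta\) contains only odd degrees \(m \geqslant 3\). Let \(\omega_m\) be the mean square norm of the part of degree \(m\), over \(\xi\) and a uniform \(v \in Q\). Write the symmetric part of the upper \(k \times k\) block of \(M\) as \(S + D\), with \(D\) diagonal and \(S\) zero on the diagonal. Put
\[
	W = \sum_{m \geqslant 3} \omega_m, \qquad \sigma = \frac{2}{k^2} \E \|S\|^2, \qquad \tau = \frac{2}{k^2} \E \|D\|^2, \qquad q(v) = v^T S v.
\]
Averaging \(\xi(v) \cdot v = 0\) over \(Q\) gives \(\tr D = 0\), and then \(\eta(v) \cdot v = -q(v)\). The function \(q(v) v\) has degree at most three, so
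\[
	\sigma = \E\, q(v)^2 = -\E\, \eta(v) \cdot q(v) v \leqslant \sqrt{\omega_3 \sigma}.
\]
We obtain the inequality which will become \(w_3 \geqslant 1\):
\begin{equation}
	\sigma \leqslant \omega_3 \leqslant W.
	\label{eqn:cubic}
\end{equation}

\begin{lemma}
\label{lemma:limit}
Suppose that for all large \(k\) the field of Lemma \ref{lemma:field} can be scaled so that \(\tau + W = 1\). Pass to a subsequence along which \(\sigma\), \(\tau\), \(W\) and every \(\omega_m\) converge, and mark the limits with a bar. Then \(\bar\sigma + \bar\tau > 0\), and for \(0 < t < 1\)
\begin{equation}
	\left( \bar\sigma (1 - t^2)^2 + \bar\tau (1 - t^2) \right) \ph''(t) = \Big( \bar W t - \sum_{m \geqslant 3} \bar\omega_m t^m \Big) \ph'(t).
	\label{eqn:limit}
\end{equation}
\end{lemma}

\begin{proof}[\textsc{Proof.}]
A uniform pair of \(Q^2\) with product \(x\) is given by \(u_i = \varepsilon_i v_i\), where \(v\) is uniform and \(\varepsilon\) is an independent uniform sign vector with \(\frac1k \sum \varepsilon_i = x\). Let \(P_m(x) = \E\, \varepsilon_1 \cdots \varepsilon_m\). Then \(P_1(x) = x\) and \(P_2(x) = (kx^2 - 1)/(k-1)\). Orthogonality of the Walsh characters gives
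\[
	\E \beta = \sum_{m \geqslant 3} \omega_m (P_m(x) - x), \qquad |\E \beta| \leqslant 2.
\]

Let \(\zeta(v) = \eta(v) + q(v) v\) be the component of \(\eta(v)\) orthogonal to \(v\). Then
\[
	\delta = \sum_{i \neq j} S_{ij} v_i v_j (\varepsilon_i + \varepsilon_j - x \varepsilon_i \varepsilon_j - x) + \frac{2}{k} \sum_i D_{ii} \varepsilon_i + \zeta(u) \cdot v + \zeta(v) \cdot u.
\]
The two sums are uncorrelated, as one sees by averaging over \(v\). The first has mean square
\[
	\sigma \, \E (\varepsilon_1 + \varepsilon_2 - x \varepsilon_1 \varepsilon_2 - x)^2 = 2\sigma (1 - x^2)^2 + O(1/k).
\]
Since \(\tr D = 0\), the second has mean square \(2\tau(1 - P_2(x))\). Given \(v\), the mean of \(uu^T\) is \(P_2(x) vv^T + (1 - P_2(x)) I_k/k\), so each of the last two terms has mean square at most \(2W/k\). Uniformly in \(x\), we get
\[
	\tfrac12 \E \delta^2 = \sigma (1 - x^2)^2 + \tau (1 - x^2) + O(k^{-1/2}).
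\]

Now let \(x\) be the average of \(k\) independent signs of mean \(t\). The mean of \(P_m(x)\) is then \(t^m\), and \(x \to t\) in probability. Using (\ref{eqn:balance}) when \(x\) is near \(t\), and the bound \(|\E\beta| \leqslant 2\) otherwise, we find
\[
	\sum_{m \geqslant 3} \omega_m (t - t^m) = \frac{\ph''(t)}{\ph'(t)} \left( \sigma (1 - t^2)^2 + \tau (1 - t^2) \right) + o(1).
\]
Dominated convergence in \(\sum \omega_m t^m\) gives (\ref{eqn:limit}). By Fatou's lemma, \(\sum \bar\omega_m \leqslant \bar W\). If \(\bar\sigma = \bar\tau = 0\), then \(\bar W = 1\) and the right side of (\ref{eqn:limit}) is at least \((t - t^3)\ph'(t) > 0\), while the left side is zero.
\end{proof}

\subsection{The differential equation}

\begin{proof}[\textsc{Proof of Lemma \ref{lemma:necessary}.}]
By Lemma \ref{lemma:exact}, the preceding subsection applies. We use it twice.

First take \(V = Q\). If \(\tau + W = 0\), then \(\eta\), \(D\) and, by (\ref{eqn:cubic}), \(S\) vanish almost surely, so \(\xi\) is trivial. Hence Lemma \ref{lemma:limit} applies. It yields a constant \(C\) such that
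\begin{equation}
	\ph''(t) \leqslant C t \ph'(t), \qquad 0 < t \leqslant \tfrac12.
	\label{eqn:origin}
\end{equation}

Next take \(V = Q \cup \{\pm e_j\}\). The basis vectors will eliminate \(\bar\tau\). Let \(N\) be the matrix with columns \(\xi(e_j)\), so that \(N_{jj} = 0\). For \(v\) uniform in \(Q\), put
\[
	R = \E |\xi(v) - Nv|^2 = \frac{1}{k} \E \|M - N\|^2 + W \geqslant \frac{k \tau}{2}.
\]
Consider the orbit of pairs with \(v \in Q\) and \(u = \sgn(v_j) e_j\), on which \(x = k^{-1/2}\). Given \(v\), the average of \(\xi(u)\) over \(j\) is \(x N v\). Also \(\E |\xi(u)|^2 = \E |Nv|^2\). Hence \(\E \beta = -xR/2\). On the other hand,
\[
	\delta = 2 u^T (S + D) v + v \cdot (N - M) u + u \cdot \eta(v).
\]
The three terms have mean squares at most \(2(\sigma + \tau)\), \(\E\|M - N\|^2/k^2\) and \(W/k\). From (\ref{eqn:balance}) and (\ref{eqn:origin}) we obtain
\[
	R \leqslant C \, \E \delta^2 \leqslant 6C(\sigma + \tau) + 3CR/k.
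\]
Thus \(R \leqslant 12C(\sigma + \tau)\) for large \(k\).

If \(\tau + W = 0\), this forces \(R = 0\), so \(N = M\) and \(\xi\) is again trivial. We may therefore scale so that \(\tau + W = 1\). Then \(\tau \leqslant 2R/k = O(1/k)\). Lemma \ref{lemma:limit} gives (\ref{eqn:limit}) with \(\bar\tau = 0\) and \(\bar\sigma > 0\). After division by \(\bar\sigma\), it reads
\[
	(1 - t^2)^2 \ph''(t) = \ph'(t) \Big( w_\infty t + \sum_{m = 3, 5, \dots} w_m (t - t^m) \Big),
\]
where \(w_m = \bar\omega_m/\bar\sigma\) and \(w_\infty = (\bar W - \sum \bar\omega_m)/\bar\sigma \geqslant 0\). The \(w_m\) are summable, and \(w_3 \geqslant 1\) by (\ref{eqn:cubic}). If \(w_\infty > 0\), then \(\log \ph'(t)\) grows at least like a multiple of \(1/(1-t)\), which is impossible since \(\ph\) is bounded. So (\ref{eqn:ode}) holds on \((0,1)\), and on \((-1,1)\) by oddness.
\end{proof}

\section{Rank two and further consequences}

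In this section, we finish the proof of Theorem \ref{thm:rank} and draw three corollaries.

\begin{proof}[\textsc{Proof of the converse in Theorem \ref{thm:rank}.}]
Suppose that all superlevel sets on \(\SR^2\) are connected. The proof that \(\ph\) is odd in Lemma \ref{lemma:exact} uses only matrices of rank at most two, so it still applies.

Let \(n = 3\). If \(\bph(\SR^2) \not\subset \MC\), some \(F_A\) has a unique maximizer on \(\SR^2\), and it has rank two. Add two copies of this objective which share exactly one vector. On five vectors in the plane, the sum has exactly two maximizing Gram matrices: the second triple is either equal to the first or is its mirror image. This contradicts connectedness. Hence \(\bph(\SR^2) \subset \MC\), and
\[
	\ell(X) = \ph(X_{12}) + \ph(X_{13}) + \ph(X_{23}) \geqslant -1 \quad \text{on } \SR^2.
\]

Let \(T \subset \SR^2\) consist of the matrices with off-diagonal entries \(-\cos a\), \(-\cos b\), \(-\cos c\), where \(a, b, c \geqslant 0\) and \(a + b + c = \pi\). The part where \(abc > 0\) is open in \(\SR^2\), and \(\ell = -1\) on the rest of \(T\). The all-ones matrix maximizes \(\ell\) and is not in \(T\). Connectedness of the superlevel sets therefore forces \(\ell = -1\) on all of \(T\). This says that \(h(\theta) = 1 - \ph(\cos\theta)\) satisfies \(h(a + b) = h(a) + h(b)\). So \(h(\theta) = 2\theta/\pi\) and \(\ph = f\).
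\end{proof}

For an admissible profile, equation (\ref{eqn:ode}) and the inequality \(x - x^m \geqslant x - x^3\) on \([0,1]\) give
\begin{equation}
	\ph'(x) \geqslant \ph'(0) (1 - x^2)^{-w/2}, \qquad w = \sum_m w_m \geqslant 1,
	\label{eqn:growth}
\end{equation}
and \(w = 1\) only for \(f\). Thus \(\theta \mapsto \ph(\cos\theta)\) has a corner at \(0\) if \(\ph = f\), and a cusp otherwise. Smooth approximations of the arcsine, such as those proposed in \cite{Steinerberger1}, therefore cannot be benign even without a rank constraint.

\begin{corollary}
Let \(\ph\) be a profile other than the identity such that \(\ph(\cos\theta)\) is differentiable at \(\theta = 0\). Then some \(F_A\) has a non-global strict local maximizer on \(\SR\).
\end{corollary}

Ties cannot be allowed in condition (c) of Theorem \ref{thm:main}.

\begin{corollary}
The identity is the only profile for which every local maximizer of every \(F_A\) on \(\SR\) is global.
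\end{corollary}

\begin{proof}[\textsc{Proof.}]
By Theorem \ref{thm:main}, it suffices to give an example for each admissible \(\ph\).

If \(\ph \neq f\), consider \(\ph(X_{12}) + 2\ph(X_{13}) - 2\ph(X_{23})\) near a configuration with \(v_1 = v_2 \perp v_3\), where its value is \(1\). Let \(\theta\) be the angle between \(v_1\) and \(v_2\). The last two terms add up to \(O(\theta)\), while \((1 - \ph(\cos\theta))/\theta \to \infty\) by (\ref{eqn:growth}). So this configuration is a local maximizer. The cut with \(s = (1,-1,1)\) has value \(3\).

If \(\ph = f\), the angles \(d_{ij} = \arccos X_{ij}\) are affine in \(\mathbf{f}(X)\). Put \(\Delta_{ijl} = d_{ij} + d_{jl} - d_{il} \geqslant 0\), and work near four coplanar vectors with polar angles \(0, \frac{\pi}{6}, \frac{\pi}{3}, \frac{\pi}{2}\). A spherical triangle with sides \(a,b,c\) and half-perimeter \(p\) has Gram determinant \(4 \sin p \sin(p-a) \sin(p-b) \sin(p-c)\). For \(i < j < l\), it follows that \(\Delta_{ijl}\) is within constant factors of the squared distance from \(v_l\) to the span of \(v_i, v_j\). Writing \(v_4\) as a bounded combination of \(v_2, v_3\) plus an orthogonal remainder, we get
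\[
	\Delta_{124} - K(\Delta_{123} + \Delta_{234}) \leqslant 0
\]
near the configuration, for some constant \(K\). The left side vanishes at the configuration, but equals \(2\pi\) at the cut with \(s = (1,-1,-1,1)\).
\end{proof}

Finally, the theorem of \cite{Ageron} extends to the whole class. As in that paper, the proof reads the signs of Taylor coefficients from a differential equation.

\begin{corollary}
If \(\ph\) is benign, then \(\bph(\SR)\) is star-like with center \(I\).
\end{corollary}

\begin{proof}[\textsc{Proof.}]
We may assume that \(\ph\) is admissible. Then
\[
	\frac{\ph''}{\ph'} = \frac{a(x)}{1 - x^2}, \qquad a(x) = \sum_m w_m (x + x^3 + \dots + x^{m-2}).
\]
The coefficients of \(a\) add up to at most \(2\), because \(\ph'\) is integrable. Hence \(\ph''/\ph'\) and \(2x/(1-x^2) - \ph''/\ph'\) are power series with nonnegative coefficients on \((-1,1)\). They are the logarithmic derivatives of \(\ph'\) and \(1/((1-x^2)\ph')\), which therefore have nonnegative coefficients too. The same holds for \(z(x) = x - \ph(x)/\ph'(x)\), since
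\[
	z(0) = 0, \qquad z' = \frac{a \, \ph}{(1 - x^2)\ph'}.
\]
By (\ref{eqn:growth}), \(z(1) = 1\). So the element-wise map \(\mathbf{z}\) sends \(\SR\) to itself, and \(|z(x)| \leqslant |x|\).

Let \(X \in \SR\) have its off-diagonal entries in \((-1,1)\), and solve \(\dot X = \mathbf{z}(X) - X\) from this point. The Euler steps \(X \mapsto (1-h)X + h\mathbf{z}(X)\) stay in \(\SR\) and do not increase the absolute value of any entry, so the solution stays in \(\SR\). Off the diagonal it satisfies \(\frac{d}{dt}\ph(X_{ij}) = -\ph(X_{ij})\). Hence \(e^{-t}\bph(X) + (1 - e^{-t}) I \in \bph(\SR)\) for all \(t \geqslant 0\). The general case follows because \(\bph(\SR)\) is closed.
\end{proof}

\end{document}
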